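# Qualitative Numerical Planning with Coupled Effects: A Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In qualitative numerical problems (QNPs), actions raise and lower non-negative variables by unknown amounts that are independent of each other. The model is decidable, but it cannot say that what leaves one variable arrives at another. We study *coupled effects*, which lower $p$ variables and raise $q$ others by one and the same unknown amount. We classify every set of permitted types $(p,q)$ that includes ordinary increments and decrements. Solutions are finite-state controllers that see only whether each numerical variable is zero, and along each execution the amounts and the non-zero values are bounded away from zero. If all types have $q\le1$, or all have $p\le1$, or all have $p+q\le2$, plan existence reduces in polynomial time to ordinary QNPs and is EXP-complete. In every other case it is undecidable, and so is checking a given policy. The same classification holds for integer variables. When effects are read as implications, the three decidable classes are the Horn, dual Horn, and binary clauses.

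## 1. Introduction

Qualitative numerical problems (QNPs) are a model for generalized planning in which actions change numerical variables in a known direction but by an unknown amount (Srivastava, Zilberstein, Immerman, & Geffner, 2011). Planning with known amounts is undecidable (Helmert, 2002). For QNPs, Bonet and Geffner (2020) showed that it is EXP-complete, through polynomial reductions to and from fully observable non-deterministic (FOND) planning.

QNPs discard two kinds of information: the size of each change, and the relations among simultaneous changes. The second loss can be serious. When objects are moved from one pile to another, a QNP records that the first pile shrinks and the second grows, as if the objects could multiply on the way. Loops that terminate because something is conserved are then rejected. Yet conservation is a qualitative notion, and stating it requires no numerical constant.

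We determine how much of this information can be kept. A *coupled effect* $D\Rightarrow U$ lowers the variables in $D$ and raises those in $U$ by a common unknown amount. Coupled effects express transfers $\{X\}\Rightarrow\{Y\}$, assembly $\{X,Y\}\Rightarrow\{Z\}$, disassembly $\{X\}\Rightarrow\{Y,Z\}$, and the creation or removal of matched pairs. We fix the permitted sizes $(|D|,|U|)$ and ask whether some finite-state controller solves a given problem, assuming that amounts and non-zero values cannot become infinitesimal. Three classes stand out:

- **Horn:** every effect raises at most one variable.
- **Dual Horn:** every effect lowers at most one variable.
- **Binary:** every effect involves at most two variables.

Each class reduces in polynomial time to ordinary QNPs, and hence to FOND planning. Any extension of QNPs by sizes that do not all fit in one class can simulate counter machines.

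The decidable cases need new termination arguments. The quantity that runs out may be spread over several variables and may move among them. Controllers may need memory, and even finite sequences of observations may be impossible. We build a deterministic monitor with polynomially many bits for each class and compile it into an ordinary QNP.

We begin with the model and the main theorem. We then recast trajectories as flows, give the reduction, and construct the monitors. The undecidability proof and a discussion of related work close the paper.

## 2. QNPs with Coupled Effects

### 2.1 Syntax

**Definition 1.** A *coupled QNP* $Q=\langle F,V,I,O,G\rangle$ has propositional variables $F$, non-negative numerical variables $V$, an initial situation $I$, actions $O$, and a goal $G$. The sets $I$ and $G$ and the preconditions consist of $F$-literals and literals $X=0$ or $X>0$.

An action has propositional effects and numerical effects $D\Rightarrow U$, where $D,U\subseteq V$ are disjoint and not both empty. Different numerical effects of an action share no variable, and $X>0$ is a precondition for each $X\in D$. The *type* of the effect is $(|D|,|U|)$.

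*Ordinary* QNPs use only the types $(1,0)$ and $(0,1)$, written $Dec(X)$ and $Inc(X)$. Throughout, $k=|V|$.

### 2.2 Semantics and Solutions

A state gives truth values to $F$ and non-negative reals to $V$. Its *boolean state* records the truth values and which variables are zero. The initial states are all those with the boolean state specified by $I$, under the usual closed-world convention.

When an action is applied, an *amount* $\lambda>0$ is chosen non-deterministically for each effect $D\Rightarrow U$. It is subtracted from each variable in $D$ and added to each variable in $U$, and no value may become negative. An *$\epsilon$-trajectory* is a trajectory in which all amounts and all non-zero values are at least $\epsilon$.

A *controller* has a finite memory with a fixed initial value. It is a partial map from a memory value and a boolean state to an action and a new memory value. A *policy* is a controller with a single memory value.

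**Definition 2 (Solution).** A trajectory of a controller $\pi$ from an initial state *fails* if it contains no goal state and either

1. it is finite and ends where $\pi$ prescribes no applicable action, or
2. it is an infinite $\epsilon$-trajectory for some $\epsilon>0$.

The controller *solves* $Q$ if none of its trajectories fails. It solves $Q$ *over the integers* if none of its integer-valued trajectories fails.

A *boolean transition* applies the propositional effects of an applicable action, makes each raised variable positive, and makes each lowered variable either zero or positive. A *path* is a sequence of consecutive boolean transitions. Every trajectory projects onto a path.

We use two facts about ordinary QNPs (Srivastava et al., 2011; Bonet & Geffner, 2020).

**(Q1)** An infinite path is the projection of an $\epsilon$-trajectory iff every variable that is lowered infinitely often is also raised infinitely often. The Sieve algorithm checks in polynomial time whether a finite graph of boolean transitions contains such a path.

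To construct the trajectory, set each positive initial value and each increment to one plus the number of decrements before the next increment. Set each decrement to 1, or to the whole value when the path requires zero. Bonet and Geffner use a slightly weaker notion of $\epsilon$-trajectory, which bounds only the changes that do not end at zero. Fact (Q1) holds for both notions, so they give the same solutions to ordinary QNPs.

**(Q2)** The existence of a solving policy is EXP-complete, and it reduces in polynomial time to strong cyclic FOND planning.

By (Q1), an ordinary QNP is a game with a Rabin objective for the planner. Such objectives need no memory (Klarlund, 1994), so (Q2) also holds for controllers. With coupled effects, memory matters.

**Example.** Let $X,Y>0$ and $Z=0$ initially. The routine *swap* repeats $\{X\}\Rightarrow\{Z\}$ until $X=0$, then $\{Y\}\Rightarrow\{X\}$ until $Y=0$, and then $\{Z\}\Rightarrow\{Y\}$ until $Z=0$. The planner repeatedly chooses between two routines, whose steps are sequenced by propositional variables:

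- $a$: apply $Dec(X)$, reach the goal if $X=0$, and otherwise apply $Inc(Y)$ and swap;
- $b$: swap.

The choice is always made in the same boolean state. Choosing $b$ every time fails. So does choosing $a$ every time, since it can map $(X,Y)=(2,1)$ to itself. Thus no policy solves the problem. A controller that alternates $a$ and $b$ solves it, because each round lowers $X$.

Adding a non-negative linear combination of $X,Y,Z$ as a further QNP variable would not explain this. A combination that none of the three transfers increases has equal coefficients, and unless it is zero it is increased by $Inc(Y)$. ∎

### 2.3 The Dichotomy

**Definition 3.** A *template* is a set $\mathcal T$ of types that contains $(1,0)$ and $(0,1)$. It is *Horn* if $q\le1$ for all $(p,q)\in\mathcal T$, *dual Horn* if $p\le1$ for all of them, and *binary* if $p+q\le2$ for all of them. A coupled QNP is *over* $\mathcal T$ if all its effects have types in $\mathcal T$.

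**Theorem 4 (Dichotomy).** *Let $\mathcal T$ be a template.*

1. *Suppose that $\mathcal T$ is Horn, dual Horn, or binary. Then deciding whether some controller solves a coupled QNP over $\mathcal T$ is EXP-complete, and it reduces in polynomial time to ordinary QNPs and to FOND planning. Whether a given controller is a solution is decidable, and the answer is the same over the integers.*
2. *Otherwise both questions are undecidable, over the reals and over the integers. This holds even for problems with exactly one applicable action in each reachable non-goal state.*

The names come from reading $D\Rightarrow U$ as the clause $\bigwedge D\to\bigvee U$. Satisfiability for clauses with shapes in $\mathcal T$ is polynomial in the same three cases and NP-complete otherwise (Schaefer, 1978).

**Example.** In the Gripper abstraction of Bonet and Geffner (2020), $b$, $c$, and $g$ count waiting balls, carried balls, and free grippers. Picking up is $\{b,g\}\Rightarrow\{c\}$, delivering is $\{c\}\Rightarrow\{g\}$, and putting back is $\{c\}\Rightarrow\{b,g\}$. Together these types give an undecidable template.

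Splitting an effect into effects with independent amounts only adds trajectories, so it is a sound relaxation. An ordinary QNP splits every effect completely. Here it suffices to split the last one into $\{c\}\Rightarrow\{b\}$ and $Inc(g)$, which leaves a Horn problem. ∎

## 3. Trajectories as Flows

**Definition 5.** A *layer* consists of sets $S,S'\subseteq V$ and a set of *links*. A link has a set of *tails* in $S$ and a set of *heads* in $S'$, not both empty. Every element of $S$ is a tail of some link, and every element of $S'$ is a head of some link.

A *word* is a finite or infinite sequence of layers in which layer $t$ goes from $S_{t-1}$ to $S_t$. Its *nodes* are the pairs $(X,t)$ with $X\in S_t$. The links of layer $t$ have their tails at time $t-1$ and their heads at time $t$.

Given weights on the links, $in(\nu)$ and $out(\nu)$ are the total weights of the links that have the node $\nu$ as a head and as a tail, respectively. A *realization* gives every link a weight of at least 1, with $in=out$ at all nodes except those of the first and last time. A word is *realizable* if it has a realization.

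The *value* of a node is its $in$ or $out$, whichever is defined. A realizable finite word has an integer realization, since a rational one exists and can be scaled. A *lasso* is an infinite word $uv^\omega$.

A boolean transition determines a layer. The sets $S$ and $S'$ contain the variables that are positive before and after it. Each effect $D\Rightarrow U$ gives a link with tails $D$ and heads $U$. Each $X\in S\cap S'$ gives a *persistence link* with tail $X$ and head $X$. The type of a link is its number of tails and heads. Persistence links have type $(1,1)$, so the layers of a Horn, dual Horn, or binary problem have only links of that class.

**Theorem 6.** *A path is the projection of an $\epsilon$-trajectory for some $\epsilon>0$ iff its word is realizable. Integer realizations give integer trajectories.*

*Proof.* Given a trajectory, weight each effect link by its amount, and each persistence link by the smaller of the old and new values of its variable. An action affects each variable at most once, so $in$ and $out$ at $(X,t)$ equal the value of $X$ at time $t$. Dividing by $\epsilon$ gives a realization. Conversely, the node values of a realization form a 1-trajectory whose amounts are the weights of the effect links. ∎

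## 4. Reduction: Coupled QNPs into QNPs

The reduction uncouples the effects and adds a device that discounts the spurious trajectories.

**Definition 7 (Monitor).** A *monitor* is a deterministic finite automaton that reads layers. It has an absorbing *stop* state and finitely many *channels*. Each transition marks each channel with $\uparrow$, with $\downarrow$, or not at all. The monitor *accepts* an infinite word if it stops, or if some channel is marked $\downarrow$ infinitely often and $\uparrow$ finitely often. It is *exact* if:

- **(M1)** it stops on a finite word iff that word is not realizable;
- **(M2)** no infinite word that it accepts is realizable;
- **(M3)** every lasso that it rejects has an integer realization.

A class of problems has *small* monitors if the monitor for $Q$ has polynomially many channels and state bits, and one algorithm computes its initial state and transitions in space polynomial in $|Q|$.

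**Theorem 8 (Reduction).** *For a class with small exact monitors, each problem $Q$ can be mapped in polynomial time to an ordinary QNP $Q'$ such that a solution to either yields a solution to the other. Whether a given controller solves $Q$ is decidable, and the answer is the same over the integers.*

*Proof.* To obtain $Q'$, replace each effect $D\Rightarrow U$ by independent decrements of $D$ and increments of $U$. Add an initially positive variable $Z_j$ for each channel $j$. Add propositional variables for the monitor state, the last boolean transition, and a work tape.

After each original action, a forced routine computes the monitor transition. A polynomial-space computation can be simulated by polynomially many deterministic STRIPS actions (Bylander, 1994). The routine then applies $Inc(Z_j)$ for each mark $\uparrow$ and $Dec(Z_j)$ for each mark $\downarrow$. The goal of $Q'$ is a new atom. It is set as soon as $G$ holds, the monitor stops, or some $Z_j$ is zero.

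*From $Q$ to $Q'$.* Given a controller $\pi$ for $Q$, let $\pi'$ follow $\pi$ and execute the forced routines. Suppose that $\pi'$ has a failing trajectory.

If the trajectory is finite, the monitor has not stopped. By (M1) and Theorem 6, $\pi$ has a finite failing trajectory with integer values.

If it is infinite, the monitor rejects its word, by (Q1) applied to the $Z_j$. The trajectory traces a walk in the finite graph of triples consisting of a boolean state, a memory value, and a monitor state. Follow this walk for long enough, and then repeat a closed walk through exactly the edges that it uses infinitely often. This gives a goal-free path of $\pi$ whose word is a rejected lasso. By (M3), $\pi$ has a failing integer trajectory.

Hence, if $\pi$ solves $Q$ even just over the integers, then $\pi'$ solves $Q'$.

*From $Q'$ to $Q$.* Given a solution $\pi'$ to $Q'$, let $\pi$ simulate $\pi'$ and the routines in its memory, always reporting $Z_j>0$. A failing trajectory of $\pi$ has a realizable word, so the monitor neither stops on it nor accepts it. The trajectory remains legal when the effects are uncoupled. The $Z_j$ can be given positive integer values along it, as in (Q1). This would be a failing trajectory of $\pi'$, so $\pi$ solves $Q$.

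The two directions show that, for any $\pi$, three statements are equivalent: $\pi$ solves $Q$, $\pi$ solves $Q$ over the integers, and its extension $\pi'$ solves $Q'$. The last is decided by checking the finite graph of $\pi'$ for dead ends and running Sieve. ∎

By (Q2), part 1 of Theorem 4 follows once the three classes are shown to have small exact monitors. Hardness holds because every template includes ordinary QNPs.

## 5. Monitors from Summaries

Two of the monitors come from a common construction. Let $\Sigma$ be a finite set of layers.

**Definition 9 (Summary).** A *summary* for $\Sigma$ consists of a finite semigroup $M$ with a zero, a morphism $\varphi:\Sigma^+\to M$ whose image contains $M\setminus\{0\}$, and a set $M_\downarrow$ of idempotents containing $0$, such that:

- **(S1)** $\varphi(u)\ne0$ iff $u$ is a realizable word;
- **(S2)** if $\varphi(v_i)=e\in M_\downarrow$ for all $i$, then $v_1v_2\cdots$ is not a realizable word;
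- **(S3)** if $\varphi(v)$ is an idempotent outside $M_\downarrow$ and $\varphi(uv)\neq0$, where $u$ may be empty, then $uv^\omega$ has an integer realization.

For idempotents, write $e\ge f$ if $ef=fe=f$. The *depth* of the summary is the largest number of elements in a chain $e_1>e_2>\cdots$.

A summary is *small* if its depth is polynomial in $|Q|$, layers and elements have descriptions of polynomial size, and the following are computable in polynomial space: membership in $\Sigma$, the value of $\varphi$ on a layer, products, and membership in $M_\downarrow$.

**Theorem 10.** *Small summaries yield small exact monitors.*

The proof is an algebraic version of a known idea: a parity automaton can be built at a cost that is exponential only in the number of priorities (Bohn & Löding, 2024). It uses two standard facts about finite semigroups (Perrin & Pin, 2004). Say that $t$ *divides* $s$ if $s=atb$, where $a$ and $b$ may be absent. First, idempotents that divide each other have the form $ab$ and $ba$. Second, by Ramsey's theorem, every infinite sequence of layers factors as $uv_1v_2\cdots$ with all $\varphi(v_i)$ equal to one idempotent.

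*Proof.* Let $h$ be the depth. For an idempotent $e$, let $r(e)$ be the greatest length of a sequence of idempotents ending in $e$, in which each divides the next but is not divided by it.

We have $r(e)\le h$. Indeed, if $e$ and $f=aeb$ are idempotents, then $f'=ebfae$ is an idempotent with $e\ge f'$. Since $f=af'b$, the elements $f$ and $f'$ divide each other. Making this replacement from left to right turns such a sequence into a chain of the same length.

If $\varphi(v)$ is idempotent, (S2) and (S3) show that it lies in $M_\downarrow$ iff $v^\omega$ is not realizable. The sequences $(uv)^\omega$ and $(vu)^\omega$ are suffixes of each other. So two idempotents that divide each other are both in $M_\downarrow$ or both outside it.

Put $\rho(e)=2r(e)$ if $e\in M_\downarrow$, and $\rho(e)=2r(e)-1$ otherwise. For $s\in M$, let $c(s)$ be the largest $\rho(e)$ over the idempotents $e$ that divide $s$, or 0 if there are none. Then $c(e)=\rho(e)$ for idempotents, and $c(t)\le c(s)$ whenever $t$ divides $s$.

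The monitor stores the image of the word read so far and stops when it is 0. This gives (M1). It also has registers $1,\dots,2h$. Register $i$ holds the image of the layers read since it was last emptied. When its content $s$ has $c(s)\ge i$, it *fires* and is emptied. There is one channel for each even $i$. It is marked $\uparrow$ if register $i+1$ exists and fires, and otherwise $\downarrow$ if register $i$ fires.

Consider a word $uv_1v_2\cdots$ on which the monitor does not stop, with all $\varphi(v_j)$ equal to an idempotent $e$. The image of every finite factor of $v_1v_2\cdots$ divides $e$, so the registers above $\rho(e)$ fire finitely often. The others cannot read a whole block $v_j$ without firing, so they fire infinitely often. The monitor therefore accepts iff $\rho(e)$ is even, that is, iff $e\in M_\downarrow$. Now (M2) follows from (S2). For (M3), replace the period of the lasso by a power with idempotent image and apply (S3).

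Membership in the image of $\varphi$ can be tested in polynomial space by guessing a word layer by layer and applying Savitch's theorem. Divisibility, $r$, and $c$ are then computed by enumerating tuples of polynomially many elements. ∎

Our depth bounds rest on the following result.

**Theorem 11 (Jecker, 2021, Theorem 2).** *A chain $e_1>e_2>\cdots$ of idempotent binary relations on a set of size $k$, under composition, has at most $(k^2+k+2)/2$ elements.*

## 6. Dual Horn Effects

When every link has at most one tail, material can be copied and a surplus never does harm. We show that a loop terminates exactly when some part of it leaks, receives nothing from outside, and makes no copies within itself.

**Theorem 12.** *Let $\Sigma$ be the set of layers of a dual Horn problem, or the set of all layers over $V$ whose links have type $(1,1)$. Then $\Sigma$ has a small summary.*

*Proof.* We start with an observation. Suppose that the links after some time $t_0$ have positive integer weights, with $in\ge out$ at all nodes after $t_0$. Then the word has an integer realization.

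To see this, go backward from $t_0$ and give each link an integer weight larger than the total weight of the next layer. Now $in\ge out$ at all nodes of positive time. Then go forward and add the surplus of each node to one link of which it is the tail. That link has no other tail, so only later nodes are affected. In particular, every finite word is realizable.

*The summary.* Draw an edge from the tail of each link to each of its heads. A node *leads to* every node reachable from it, including itself. Call a labelling of the nodes by elements of $\mathbb F_2$ *even* if, on every link, the labels of the tails and heads sum to zero.

For a word $u$ of length $n$, let $\varphi(u)=(S_0,S_n,P,C,E)$, defined as follows.

- $P$ contains $(X,Y)$ iff $(X,0)$ leads to $(Y,n)$.
- $C$ contains $(Y,Z)$ iff some link has two distinct heads that lead to $(Y,n)$ and $(Z,n)$ respectively, or has no tail and a head that leads to both.
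- $E$ is the partial linear map that sends the restriction of an even labelling to time $n$ to its restriction to time 0. It is well defined because each node before time $n$ is the only tail of some link.

Sequences of layers that are not words are sent to 0. Composing relations from left to right, we have
$$P_{uv}=P_uP_v,\qquad C_{uv}=C_v\cup P_v^{-1}C_uP_v,\qquad E_{uv}=E_u\circ E_v .$$
So $\varphi$ is a morphism, and (S1) holds. A non-zero idempotent is placed in $M_\downarrow$ if some $K\subseteq S_0$ satisfies:

1. $K=\{X:(X,Y)\in P\text{ for some }Y\in K\}$;
2. $C\cap(K\times K)=\emptyset$;
3. the indicator vector of $K$ is not in the domain of $E$.

*Property (S2).* In a block $v_i$, mark the nodes that lead to a node of $K$ at the end of the block. By condition 2, a link with a marked head has exactly one marked head and has a tail, which is also marked. So the total value of the marked nodes never increases with time. By condition 3, the marking is not an even labelling. Hence some link has a marked tail and no marked head, and the total drops by at least 1.

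By condition 1, the marked variables at both ends of the block are those of $K$. In a realization, their sum would drop by at least 1 in every block, which is impossible.

*Property (S3).* Let $v$ have length $n$ and non-zero idempotent image. Identify each node $(X,n)$ with $(X,0)$. By Farkas' lemma, one of the following holds in the resulting cyclic structure:

- there are positive integer weights on the links with $in\ge out$ at every node;
- there is a function $y\ge0$ on the nodes such that, on each link, the sum of $y$ over the heads is at most the sum over the tails, with strict inequality for some link.

In the first case, repeating the weights and applying the opening observation realizes $uv^\omega$. We show that in the second case $\varphi(v)\in M_\downarrow$.

Let $W$ be the set of nodes where $y>0$. Any link with a head in $W$ has a tail in $W$. Call a strongly connected component $N\subseteq W$ a *top* component if no edge enters it from outside. Every node of $W$ is reachable within $W$ from a top component.

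Each node of a top component $N$ has a predecessor in $N$, and therefore also a successor in $N$. Since $y$ does not increase along edges, it is constant on $N$. So a link with a head in $N$ has its tail in $N$, has all its other heads outside $W$, and satisfies its inequality with equality.

Some top component $N$ has a *leak*, meaning a link with its tail in $N$ and no head in $N$. Otherwise no edge would go from a top component to the rest of $W$. Then $W$ would be the union of the top components, and no inequality would be strict.

Undo the identification, and let $K$ be the set of variables in $N$ at time $n$, which is also the set at time 0. Since $N$ is closed under predecessors and its nodes have successors in $N$, the nodes that lead to $K$ at time $n$ are exactly those of $N$. Conditions 1 and 2 follow.

For condition 3, let $t$ be the last layer that contains a leak. Suppose that an even labelling agrees with the indicator of $N$ at time $n$. Each link after layer $t$ has as many heads as tails in $N$, so by backward induction the two also agree at time $t$. The leak then forces its tail to have label 0. Another link with the same tail has exactly one head in $N$ and forces the label 1. This contradiction proves condition 3.

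*Depth.* Let $e>f$ be non-zero idempotents. Then $P_e\ge P_f$, so $P$ changes $O(k^2)$ times along a chain, by Theorem 11. From $f=fe$ we get $C_e\subseteq C_f$, so $C$ changes at most $k^2$ times.

From $E_f=E_e\circ E_f$, the image of $E_f$ is a subspace of the image of $E_e$. If the images are equal, then $E_f=E_f\circ E_e=E_e$, since an idempotent map is the identity on its image. So $E$ changes at most $k$ times, and the depth is $O(k^2)$.

The remaining smallness conditions are immediate when $E$ is stored as a basis of its graph in reduced echelon form. ∎

## 7. Horn Effects

When every link has at most one head, a variable can be replenished only if all the ingredients of some link can be. The monitor tracks the variables that cannot be replenished. Unless these keep losing material, they eventually form a network of plain transfers, to which the previous section applies.

**Theorem 13.** *Horn problems have small exact monitors.*

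*Proof.* Reversing time turns a finite Horn word into a dual Horn word. So every finite word is realizable, and the monitor never needs to stop.

For times $s\le t$, define sets $A^s_t\subseteq S_t$. Let $A^s_s=\emptyset$. Put $Y\in A^s_t$ iff some link of layer $t$ has head $Y$ and all its tails in $A^s_{t-1}$. The update is monotone, so
$$A^0_t\supseteq A^1_t\supseteq\dots\supseteq A^t_t .$$

Relative to $s$, call the node $(X,t)$ *renewable* if $X\in A^s_t$, and *scarce* otherwise. A link after time $s$ with a scarce head has a scarce tail. Call a link *lossy* if it has more scarce tails than scarce heads. In a realization, the total value of the scarce nodes never increases, and each lossy link lowers it by at least 1.

A link that is not lossy either touches no scarce node, or has a scarce head and exactly one scarce tail. Links of the second kind are *core* links. If a layer has no lossy link, restricting its core links to the scarce nodes gives a *residual layer*, whose links have type $(1,1)$. Distinct core links stay distinct, because different effects share no variable and no effect lowers and raises the same one. Over any stretch without lossy links, a realization restricts to a realization of the residual word.

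*The monitor.* Let $\mathcal A$ be the small exact monitor for layers of type $(1,1)$ given by Theorems 10 and 12, with initial state $q_0$. The new monitor keeps a list of entries $(A,q)$, initially just $(\emptyset,q_0)$. On reading a layer it does the following.

1. It updates each set $A$ as above. If the layer has a lossy link for that entry, it resets $q$ to $q_0$. Otherwise it advances $q$ by the residual layer.
2. It appends the entry $(\emptyset,q_0)$.
3. It deletes each entry whose set equals that of an earlier entry.

At time $t$ the list holds the distinct sets among $A^0_t,\dots,A^t_t$, so it has at most $k+1$ entries. Position $j$ is *disturbed* at a step if it was empty before the step, or if an entry at a position $\le j$ is deleted. Each position $j\le k+1$ has these channels:

- one channel marked $\uparrow$ if $j$ is disturbed, and otherwise $\downarrow$ if the layer has a lossy link for entry $j$;
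- a copy of each channel of $\mathcal A$, marked $\uparrow$ if $j$ is disturbed or the layer has a lossy link for entry $j$, and otherwise marked as $\mathcal A$ marks it for that entry.

This monitor is small.

*Property (M2).* If a channel of position $j$ causes acceptance, that position eventually holds one fixed entry. Either this entry meets infinitely many lossy links, or $\mathcal A$ accepts its residual word from its last reset on. In both cases there is no realization.

*Property (M3).* Let $uv^\omega$ be rejected, and take $s=|u|$. Reading $v$ transforms the sets by a monotone map $f$, and the increasing sequence $f^m(\emptyset)$ is constant from $m=k$ on. So the classification of nodes is ultimately periodic. Also, $A^s_t=A^{s'}_t$ whenever $s'=s+i|v|$, with $i\ge0$, and $s'\le t-k|v|$.

The position of $A^s_t$ in the list is the number of distinct sets among $A^0_t,\dots,A^s_t$. This number never increases, so the position is eventually constant and undisturbed. Since the word is rejected, its entry meets finitely many lossy links, and $\mathcal A$ rejects the residual lasso. Hence, after some time $t_1$, there are no lossy links and the residual word has an integer realization $z$. We regard $z$ as a weighting of the core links. It remains to extend $z$ to the whole word.

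A *supply* for a node $\nu$ is a finitely supported, non-negative integer weighting with $in-out=1$ at $\nu$ and $in=out$ at all other nodes of positive time. Every node of positive time has one. Give weight 1 to a link with head $\nu$, and recursively add supplies for its tails of positive time. If $X\in A^{s'}_t$, the recursion for $(X,t)$ can be confined to the layers after $s'$. So all but finitely many renewable nodes have supplies within the preceding $(k+1)|v|$ layers.

Call a non-negative integer weighting a *preflow* if $in\le out$ at all nodes of positive time, with equality at all but finitely many scarce nodes. A preflow can be balanced by adding $out(\nu)-in(\nu)$ copies of a supply for each node $\nu$. By the bound on supplies, each link receives a finite total. It therefore suffices to find a preflow that is positive on every link.

A *route* is a sequence of links in which the head of each is a tail of the next. A maximal route, with weight 1 on its links, is a preflow. Indeed, it has $in\le out$ everywhere. Once it takes a core link after $t_1$, it takes only core links and enters each through its only scarce tail. Choose routes as follows.

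- For each of the finitely many links up to time $t_1$, take a maximal route that starts with it.
- For each later non-core link from which no route reaches a core link, do the same.
- For every other later non-core link, take a shortest route from it to a core link, and delete that core link.

Each link lies on finitely many chosen routes. Routes of the last two kinds touch no scarce node. By periodicity, those of the third kind have bounded length, so at most some constant number $N$ of them end at any node.

Such an end node is a renewable tail of a core link, where $z$ has $in=0$ and $out\ge1$. Moreover, $z$ has $in\le out$ everywhere and is balanced at the scarce nodes after $t_1$. The sum of $Nz$ and all chosen routes is thus a preflow that is positive on every link. ∎

## 8. Binary Effects

Binary effects can create equal quantities and compare quantities, so a finite word may be unrealizable. For instance, start from $X=Y=0$ and apply $\emptyset\Rightarrow\{X,Y\}$ and then $\{X,Y\}\Rightarrow\emptyset$. The outcome $X=0$, $Y>0$ is impossible.

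We treat a unit of material as a string that may turn around in time. Formally, this is the usual skew-symmetric double cover of a bidirected graph (Goldberg & Karzanov, 2004). We summarize it in the way that Shepherdson (1959) summarizes two-way automata.

**Theorem 14.** *The layers of a binary problem have a small summary.*

*Proof.* For a word $w$, the directed graph $\Gamma(w)$ has vertices $\nu^+$ and $\nu^-$ for each node $\nu$. Each link contributes the following edges.

| Link | Edges |
|---|---|
| tail $\mu$, head $\nu$ | $\mu^+\to\nu^+$ and $\nu^-\to\mu^-$ |
| tails $\mu,\nu$ | $\mu^+\to\nu^-$ and $\nu^+\to\mu^-$ |
| heads $\mu,\nu$ | $\mu^-\to\nu^+$ and $\nu^-\to\mu^+$ |
| only a tail $\nu$ | $\nu^+\to\nu^-$ |
| only a head $\nu$ | $\nu^-\to\nu^+$ |

Exchanging the signs and reversing all edges maps the graph to itself. We call this the *mirror* map.

Copy the weights of links onto their edges. Then the equation $in(\nu)=out(\nu)$ is the balance condition at $\nu^+$, and also at $\nu^-$. Conversely, a balanced edge weighting plus its mirror image is balanced and gives equal weights to the edges of each link.

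*The summary.* For a word $u$ of length $n$, the *inputs* are the vertices $(X,0)^+$ and $(X,n)^-$, and the *outputs* are $(X,0)^-$ and $(X,n)^+$. Add a hub vertex, with edges from all outputs and to all inputs. Then $u$ is realizable iff this finite graph has a positive circulation, which holds iff each of its edges lies on a cycle.

For realizable $u$, let $\varphi(u)$ consist of $S_0$, $S_n$, and the reachability relation from inputs to outputs in $\Gamma(u)$. Send all other sequences of layers to 0. Thus (S1) holds.

We check that $\varphi(uv)$ depends only on $\varphi(u)$ and $\varphi(v)$. This is clear if either is 0 or their ends do not match. Otherwise, glue the two relations along the middle time and add a hub. Reachability among the vertices of this small graph is the same as in $\Gamma(uv)$ with its hub.

If every edge of the large graph lies on a cycle, reachability is symmetric, so every edge of the small graph does too. Conversely, since $u$ and $v$ are realizable, each edge of $\Gamma(u)$ or $\Gamma(v)$ lies on a cycle or on a walk that represents an edge of the small graph. If all edges of the small graph lie on cycles, then so do all edges of the large one. The small graph therefore determines $\varphi(uv)$, and $\varphi$ is a morphism.

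For a non-zero idempotent $e$, let $G_e$ be the graph on $S_0\times\{+,-\}$ obtained from its relation by identifying the first and last times. An edge has *shift* $+1$ if both its ends have sign $+$, shift $-1$ if both have sign $-$, and shift 0 otherwise. The shift counts the blocks crossed, and the mirror map negates it.

Place $e$ in $M_\downarrow$ if some set $K$ of vertices of $G_e$ is closed under predecessors, has an edge leaving it, and contains no cycle of negative total shift.

*Property (S2).* Suppose that $w=v_1v_2\cdots$ has a realization, with all $\varphi(v_i)=e$ and $K$ as above. Let cut $i$ be the time between $v_i$ and $v_{i+1}$, with cut 0 at time 0. Let $B_m$ be the set of vertices of $\Gamma(w)$ that can reach a copy of a vertex of $K$ on one of the cuts $0,\dots,m$.

A walk from cut $i$ to such a copy on cut $j$ projects to a walk inside $K$ with shift $j-i$. As $K$ has at most $2k$ vertices and no negative cycle, $j-i\ge-2k$. So $B_m$ is finite. No edge enters it, so the weight leaving it is at most the total value at time 0.

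On the other hand, the edge leaving $K$ is represented in each of the first $m$ blocks by a walk that starts inside $B_m$ and ends outside it. So at least $m$ edges, each of weight at least 1, leave $B_m$. This is impossible for large $m$.

*Property (S3).* Let $e=\varphi(v)\notin M_\downarrow$ be idempotent, with $\varphi(uv)\ne0$. Then every finite prefix of $w=uv^\omega$ is realizable. Add edges $(X,0)^-\to(X,0)^+$ to $\Gamma(w)$. We need a positive integer edge weighting that is balanced at every vertex. We obtain it as a sum of closed walks and bi-infinite walks in which each edge is used finitely often overall.

Suppose that a vertex has finitely many ancestors, counting itself. Take a realization of a long enough prefix, and give each added edge the value of its node. This weighting is balanced on the ancestors, and no edge enters their set, so no edge leaves it. The mirror statement holds for descendants. With König's lemma, this has two consequences.

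- (a) A vertex with infinitely many descendants is the end of an infinite simple walk. A vertex with infinitely many ancestors is the start of one.
- (b) Every edge lies on a cycle, or can be extended by infinite simple walks in both directions.

By (b), any finite set of edges can be covered. So fix an edge $g$ of $\Gamma(v)$. It suffices to cover its copies in all sufficiently late blocks.

If $g$ lies on a cycle of $\Gamma(v)$, take all copies of that cycle. Otherwise, since $v$ is realizable, $g$ lies on a walk that represents an edge $\alpha\to\beta$ of $G_e$. Fix representing walks for all edges of $G_e$, including this one. Walks in $G_e$ then lift to the late part of $\Gamma(w)$. There are three cases.

1. *The edge $\alpha\to\beta$ lies on a cycle of shift 0.* The cycle lifts to a closed walk. Take all its sufficiently late translates.

2. *It lies on a cycle of shift $\sigma\ne0$.* If $\sigma>0$, repeating the cycle forever lifts to a walk that visits each block finitely often. Take $\sigma$ consecutive translates, which cover all late copies of $g$, and extend each backward using (a). If $\sigma<0$, the lifted walks come from infinity, and we extend $|\sigma|$ consecutive translates forward using (a).

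3. *It lies on no cycle.* The ancestors of $\alpha$ in $G_e$ form a set that is closed under predecessors and that this edge leaves. As $e\notin M_\downarrow$, the set contains a negative cycle. By mirror symmetry, the descendants of $\beta$ contain a positive cycle. Consider the bi-infinite walk that repeats the negative cycle, passes through $\alpha\to\beta$, and then repeats the positive cycle. Its lift comes from infinity, returns to infinity, and visits each block finitely often. Take all its sufficiently late translates. Only finitely many of them meet any given block.

Sum these walks over the finitely many choices of $g$, cover the remaining edges using (b), and add the mirror image. The result is an integer realization.

*Depth.* Apart from its end sets, a non-zero element $s$ is determined by three relations on variables:

- $H_s$, for walks from $(X,0)^+$ to $(Y,n)^+$;
- $L_s$, for walks from $(X,0)^+$ to $(Y,0)^-$;
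- $R_s$, for walks from $(X,n)^-$ to $(Y,n)^+$.

Walks that cross the word backward are the mirror images of those in $H_s$. For non-zero products,
$$H_{st}=H_s(L_tR_s)^*H_t,\qquad L_{st}\supseteq L_s,\qquad R_{st}\supseteq R_t .$$
Along a chain of non-zero idempotents, $L$ and $R$ only grow, so they change at most $2k^2$ times.

Take a stretch of the chain on which both are constant, and put $J=(LR)^*$. For $e\ge f$ in this stretch, $H_eJH_f=H_f=H_fJH_e$. So the relations $H_eJ$ are idempotent, and $H_eJ\ge H_fJ$. If $H_eJ=H_fJ$, then
$$H_f=H_fJH_e=H_eJH_e=H_e,$$
and $e=f$. By Theorem 11, the stretch has $O(k^2)$ elements. The depth is therefore $O(k^4)$, and the other smallness conditions are immediate. ∎

Theorems 8, 10, 12, 13, and 14 together prove part 1 of Theorem 4.

## 9. Undecidability

Outside the three classes, a quantity can be compared and copied. An arbitrary positive quantity can then serve as a unit for counting.

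**Theorem 15.** *Let $\mathcal T$ be a template that is neither Horn, nor dual Horn, nor binary. From a two-counter machine one can compute a coupled QNP over $\mathcal T$ with exactly one applicable action in each reachable non-goal state. The policy that takes this action is a solution iff the machine halts from zero counters. The same equivalence holds over the integers.*

*Proof.* We describe the problem as a program, whose program counter is stored in propositional variables. The instruction "assume $X=0$" continues if $X=0$ and jumps to the goal otherwise. An instruction that would lower a zero variable also jumps to the goal. Scratch variables are zero before and after each routine.

If $(p,q)\in\mathcal T$, an effect of type $(p',q')$ with $p'\le p$ and $q'\le q$ can be simulated as follows. Increment $p-p'$ scratch variables. Apply an effect of type $(p,q)$ that also lowers these variables and raises $q-q'$ further scratch variables. Decrement the latter, and assume that all the scratch variables are zero. The runs that avoid the goal perform exactly the smaller effect, and every legal amount is possible.

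By hypothesis, $\mathcal T$ has a type with $p\ge2$, a type with $q\ge2$, and a type with $p+q\ge3$. So we may use the types $(2,0)$, $(0,2)$, and some $(p,q)$ with $p+q=3$. Let $N$ be a variable with an arbitrary positive initial value $\delta$. All other variables are initially zero. We describe each of the following routines by its runs that avoid the goal.

- **Move$(X,Y)$.** Apply $\emptyset\Rightarrow\{Z,Y\}$ and then $\{Z,X\}\Rightarrow\emptyset$. Assume $Z=X=0$. This adds the value of $X$ to $Y$ and empties $X$.

- **Triple$(Y_1,Y_2,Y_3)$.** Apply $\emptyset\Rightarrow\{Z_i,Y_i\}$ for $i=1,\dots,p$. Apply $\{Z_1,\dots,Z_p\}\Rightarrow\{Y_{p+1},\dots,Y_3\}$, and assume that all $Z_i$ are zero. This adds one arbitrary positive amount to all three variables.

- **Add$(C)$.** Run Triple$(W,W',C)$. Apply $\{W,N\}\Rightarrow\emptyset$, assume $W=N=0$, and run Move$(W',N)$. The assumption forces the amount to be $\delta$. So the routine adds $\delta$ to $C$ and restores $N=\delta$.

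- **Subtract$(C)$.** Run Add$(R)$, apply $\{R,C\}\Rightarrow\emptyset$, and assume $R=0$. If $C\ge\delta$, this subtracts $\delta$ from $C$.

Represent a counter value $m$ by $m\delta$. Use Add and Subtract for the counter operations, and the preconditions $C=0$ and $C>0$ for the tests. Let the halting instruction jump to the goal.

Every trajectory follows the computation of the machine until it jumps to the goal. If the machine halts, no trajectory fails. If it does not halt, the trajectory with $\delta=1$ and all amounts equal to 1 is infinite, integer-valued, and goal-free. ∎

Halting is undecidable for two-counter machines (Minsky, 1967). This proves part 2 of Theorem 4.

## 10. Related Work

QNPs and Sieve are due to Srivastava et al. (2011). Bonet and Geffner (2020) settled their complexity and gave the reduction to FOND planning on which ours builds. Rodriguez, Bonet, Sardiña, and Geffner (2021) generalize the fairness assumptions implicit in QNPs, rather than their numerical effects.

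Srivastava (2023) and Dong, Shi, Zeng, and Liu (2025) keep exact amounts, and their termination tests are sound but necessarily incomplete. Coupled QNPs lie between ordinary QNPs and unit-step counter models. A solution to a coupled QNP remains a solution when the values are integers and every amount is 1.

The closest positive result is that of Bertrand, Dewaskar, Genest, Gimbert, and Godbole (2019), who prove that controlling a finite population of arbitrary size is EXP-complete. Their plays are sequences of transfer graphs, which in our terms are words with links of type $(1,1)$. Their accumulators are the precursors of our leaking sets, and their tracking lists are the precursors of the list in Section 7. Their agents are never created, destroyed, copied, assembled, or matched. Those operations are what give rise to the three separate classes and to undecidability.

Firing a transition by an arbitrary fraction is the defining feature of continuous vector addition systems. Blondin and Haase (2017) show that reachability in such systems with states and zero tests is undecidable. Theorem 15 is a counterpart that needs no fixed unit and applies to every template outside the three classes. Balasubramanian (2024) classifies affine continuous systems by their permitted matrices, for reachability and coverability questions. We classify by the shape of the additive effect, for termination and controller synthesis.

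Proving termination through the idempotents of a finite semigroup is familiar from size-change analysis (Lee, Jones, & Ben-Amram, 2001). Theorem 10 combines this approach with the idea of Bohn and Löding (2024). The bound of Jecker (2021) is what keeps the resulting monitors small.

## 11. Conclusions

QNPs do not need independent amounts in order to be decidable. For finite-state controllers, simultaneous changes can be tied together in Horn, dual Horn, or binary patterns without leaving the complexity class of FOND planning. No other template of coupled effects is decidable.

The classification concerns effects in which all variables change by the same amount. It leaves open effects with other fixed ratios, as well as controllers that have unbounded memory or observe numerical values. The reduction is polynomial but has not been implemented. Compact encodings of the monitors would be the next step toward solving these problems with existing FOND planners.
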